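\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\K}{\mathcal K}
\newcommand{\Qs}{Q_n^\star}
\newcommand{\eps}{\varepsilon}

\title{On the price of frequentist coverage\\ for generalized posteriors with bounded divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Casado-Telletxea and Rivasplata showed that $\alpha$-divergence generalized posteriors with $\alpha\in(0,1)$, $d<2/(1-\alpha)$ and fixed regularization strength have vanishing frequentist coverage. We determine how far this can be repaired by changing the divergence, the variational family and the strength $\eta_n$. We consider regular finite-dimensional models and central credible regions, such as equal-tailed intervals. Under a two-sided growth condition on the loss, for any bounded divergence and any variational family able to concentrate, bounded strengths give vanishing coverage outside a $\sigma$-porous set of parameters. For monotone $\eta_n=o(n)$, some such procedure keeps its coverage away from zero on a non-null set if and only if $\sum_n1/(n\eta_n)<\infty$. When the series converges and $\eta_n$ is slowly varying, we construct a bounded $f$-divergence that satisfies the classical Bernstein--von Mises theorem. Finally, among all $f$-divergences with deterministic strengths, we identify exactly which contraction rates can hold uniformly over priors without loss of coverage under a regular prior. The rate $\sqrt{(\log n)^a/n}$ is possible if and only if $a>1$.
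\end{abstract}

\tableofcontents

\section{Introduction}

\begin{quote}\small
\emph{\dots\ if the true [parameter] value were known, a system of estimation could be devised which would give it with arbitrarily small variance \dots}

\hfill\textsc{Harold Hotelling}, letter to R.~A.~Fisher, quoted in \cite{Vov09}
\end{quote}

A Bayesian posterior minimizes an expected loss plus the Kullback--Leibler (KL) divergence to the prior. Generalized variational inference (GVI) allows other divergences \cite{KJD22}, and one of the main reasons to use them is protection against a poor prior. Bounded divergences offer this protection in a strong form: since disagreement with the prior has a capped cost, the posterior concentrates on the loss minimizer under every prior \cite{MGD25}.

Concentration does not guarantee that credible regions cover. The $\alpha$-divergences with $\alpha\in(0,1)$ are bounded, and Casado-Telletxea and Rivasplata \cite{CR26} proved that, when $d<2/(1-\alpha)$, their posteriors are asymptotically Student-$t$ with a width of smaller order than $n^{-1/2}$. Coverage therefore tends to zero. They ask what happens in higher dimension, for other $f$-divergences, for restricted variational families, and for a regularization strength that depends on the sample size or on the data.

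This paper gives a lower bound that addresses coverage in all four directions, together with a construction that attains it. The mechanism is a budget. If a minimizer of the GVI objective has width at least of order $n^{-1/2}$, then halving its excess loss must raise the divergence by at least a constant times $1/\eta_n$. Otherwise the narrower distribution would have been chosen. A bounded divergence can pay these amounts at every scale only if they are summable. Summability turns out to be sufficient as well. For instance, the strength $\eta_n=\log n$ is too small, while $\eta_n=(\log n)^2$ allows a bounded $f$-divergence to reproduce the Gaussian limit of the Bayesian posterior.

\subsection{Contributions and related work}

Bernstein--von Mises (BvM) theorems for KL-regularized posteriors are given in \cite{Mil21}, and \cite{SM19} tunes their learning rate to obtain coverage. For other divergences, consistency was proved in \cite{Kno19}, and the form of the unrestricted $f$-divergence posterior is known from convex duality \cite{Alq21,WN26}.

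The two closest works are \cite{CR26} and \cite{MGD25}. The first obtains undercoverage from an explicit posterior density, which is unavailable for a general divergence or family. The second shows that a bounded divergence gives posterior excess loss $O(\eta_n/n)$ under any prior. For fixed $\eta$, that bound is compatible with correct coverage, so it does not decide the question studied here.

Several ideas have classical sources. Summing a cost over sample sizes and averaging over the parameter is in the spirit of Rissanen's lower bound \cite{Ris86}, and of its use by Barron and Hengartner \cite{BH98} to show that superefficiency sets are negligible. Our exceptional sets are built by a variant of Hodges' device (see \cite{Vov09}), and $\sigma$-porosity is due to Dol\v zenko (see \cite{Zaj87}). The BvM proof combines the dominated convergence scheme of \cite{Mil21,CR26} with standard tools of slow variation \cite{BGT87}.

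Our contributions, under the regularity assumptions of Section~\ref{sec:main} and for central credible regions, are the following.
\begin{enumerate}
\item \textbf{Undercoverage for every bounded divergence.} If the family can concentrate and $\eta_n$ is bounded in probability, coverage tends to zero outside a $\sigma$-porous set. This set is empty for bounded $f$-divergences with nonatomic priors and for weakly continuous divergences. In general, any $\sigma$-porous set can consist of exceptions.
\item \textbf{The exact threshold for the strength.} Nonvanishing coverage on a non-null set forces a Kraft-type inequality on $(\eta_n)$. Every sequence $\eta_n=o(n)$ that satisfies it gives at least nominal coverage, in correctly specified models, for a suitable bounded $f$-divergence.
\item \textbf{The price of prior robustness.} For unrestricted $f$-divergence posteriors with deterministic strengths, and with no boundedness hypothesis, the same series decides which prior-uniform contraction rates are compatible with coverage.
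\end{enumerate}

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} gives an explicit example and Section~\ref{sec:concl} discusses limitations. Proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Generalized variational inference}

Write $Qg=\int g\,dQ$, and let $\B(x,s)$ be the open Euclidean ball. Let $\ell_n$ be an empirical loss on $\R^d$ with minimizer $\theta_n$, and put $\Delta_n=\ell_n-\ell_n(\theta_n)$. Fix a prior $\Pi$, a family $\cQ\subseteq\mathcal P(\R^d)$ and a divergence $D$ with values in $[0,\infty]$. For a strength $\eta_n>0$, a \emph{generalized posterior} is any
\begin{equation}\label{eq:gvi}
\Qs\in\operatorname*{arg\,min}_{Q\in\cQ}\big\{nQ\Delta_n+\eta_nD(Q\|\Pi)\big\}
\end{equation}
with finite objective. We assume no convexity or continuity of $D$, and no uniqueness of $\Qs$.

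For convex $f:(0,\infty)\to\R$ with $f(1)=0$, set $f(0)=f(0+)$ and $f'(\infty)=\lim_{u\to\infty}f(u)/u$. If $Q=r\Pi+Q^\perp$ is the Lebesgue decomposition of $Q$, then
\[
D_f(Q\|\Pi)=\Pi f(r)+f'(\infty)\,Q^\perp(\R^d)\le f(0)+f'(\infty).
\]
We only consider $f$ for which $D_f(Q\|\Pi)=0$ implies $Q=\Pi$.

\subsection{Asymptotic analysis}

Let $U\subset\R^d$ be bounded and open. For each $\theta_0\in U$, let $\PP=\PP_{\theta_0}$ be a sampling distribution with population loss minimizer $\theta_0$. The model need not be correctly specified.

Any credible region can be made to cover by adding a posterior-null set or by enlarging it, so a lower bound must restrict the regions. We call $(C_n)$ \emph{central} if there is $\gamma\in(0,1)$ such that, with probability tending to one,
\begin{equation}\label{eq:central}
\Qs\big(\|\theta-\theta_n\|\ge\gamma\|y-\theta_n\|\big)\ge\gamma\qquad\text{for all }y\in C_n.
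\end{equation}
We put $C_n=\emptyset$ if \eqref{eq:gvi} has no solution. The \emph{credible ball}, meaning the smallest closed ball about $\theta_n$ with mass at least $1-\beta$, is central with $\gamma=\beta$. A product of equal-tailed marginal intervals of level $1-\beta$ is central with $\gamma=\min\{\beta/2,d^{-1/2}\}$, as one sees from the largest coordinate of $y-\theta_n$. The regions of \cite[Corollary 3.6]{CR26} are central under the hypotheses of that result.

For a deterministic positive sequence $\eta=(\eta_n)$, define the \emph{Kraft sums}
\[
u_k(\eta)=\max_{2^k\le n<2^{k+1}}\frac1{\eta_n},\qquad
\K_M(\eta)=\sum_{k=0}^Mu_k(\eta),\qquad \K(\eta)=\sum_{k=0}^\infty u_k(\eta).
\]
A continuous $\zeta:[1,\infty)\to(0,\infty)$ is \emph{slowly varying} if $\zeta(a\lambda)/\zeta(\lambda)\to1$ as $\lambda\to\infty$, locally uniformly in $a>0$. A sequence is slowly varying if $\eta_n\sim\zeta(n)$ for such a $\zeta$. For monotone or slowly varying sequences, summing over dyadic blocks gives
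\[
\K(\eta)<\infty\iff\sum_n\frac1{n\eta_n}<\infty .
\]

Finally, a set $E$ is \emph{porous at} $y$ if there are $\delta>0$ and points $x_j\to y$, $x_j\ne y$, with $\B(x_j,\delta\|x_j-y\|)\cap E=\emptyset$. It is \emph{porous} if it is porous at each of its points, and \emph{$\sigma$-porous} if it is a countable union of porous sets. Such sets are both Lebesgue-null and meagre \cite{Zaj87}.

\section{Main results}\label{sec:main}

The first three assumptions are those used for undercoverage in \cite{CR26}.

\begin{assumption}[Regular loss]\label{a:loss}
Almost surely, the following hold. We have $\theta_n\to\theta_0$. There are symmetric matrices $H_n\to H_0$, with $H_0$ deterministic and positive definite, and constants $c_0,\eps_0>0$ such that, for large $n$,
\[
|\Delta_n(\theta_n+x)-\tfrac12x^\top H_nx|\le c_0\|x\|^3\qquad(\|x\|<\eps_0).
\]
For every $\eps>0$, $\liminf_n\inf_{\theta\notin\B(\theta_n,\eps)}\Delta_n(\theta)>0$.
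\end{assumption}

\begin{assumption}[Regular prior]\label{a:prior}
$\Pi$ has a density $\pi$ that is continuous and positive at $\theta_0$.
\end{assumption}

\begin{assumption}[Sampling fluctuations]\label{a:samp}
$\sqrt n(\theta_n-\theta_0)\Rightarrow Z$, where $\PP(Z=0)=0$.
\end{assumption}

For arbitrary divergences we replace Assumptions~\ref{a:loss} and~\ref{a:prior} by a two-sided growth condition. Fix a measurable, locally bounded $w:\R^d\to[1,\infty)$ and put
\[
\rho_x(\theta)=w(\theta)\min\{1,\|\theta-x\|^2\}.
\]

\begin{assumption}[Loss envelope]\label{a:env}
There is $A\ge1$, possibly depending on $\theta_0$, such that with probability tending to one
\begin{equation}\label{eq:env}
A^{-1}\rho_{\theta_n}\le\Delta_n\le A\rho_{\theta_n}\quad\text{on }\R^d.
\end{equation}
\end{assumption}

Near $\theta_n$ this says that the loss is of quadratic order, and far away it says that the order of growth does not depend on the sample. For the Gaussian location model one can take $w(\theta)=1+\|\theta\|^2$.

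The triple $(\cQ,D,\Pi)$ enters our general bounds only through the \emph{price of precision}
\[
F(x,z)=\inf\{D(Q\|\Pi):Q\in\cQ,\ Q\rho_x<z\},\qquad z>0,
\]
which is nonincreasing in $z$. Put
\[
p(x)=\lim_{z\downarrow0}F(x,z),\qquad b(z)=\sup_{x\in U}F(x,z).
\]
We say that the \emph{price is bounded} if $\sup_Up<\infty$. This holds whenever $D$ is bounded and $\cQ$ \emph{can concentrate}, meaning that $\inf_{Q\in\cQ}Q\rho_x=0$ for all $x\in U$. The unrestricted family can concentrate, and so can the mean-field Gaussian family if $w$ has polynomial growth.

\subsection{The case of bounded strength}

\begin{theorem}[Vanishing coverage and its exceptional set]\label{t:fixed}
\leavevmode
\begin{enumerate}
\item[(1)] Suppose that the price is bounded. There is a $\sigma$-porous set $N\subset U$, depending only on $p$ and containing no continuity point of $p$, with the following property. If Assumptions~\ref{a:samp} and~\ref{a:env} hold at $\theta_0\in U\setminus N$, and the possibly data-dependent strengths satisfy $\eta_n=O_\PP(1)$, then all central regions satisfy
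\[
\PP(\theta_0\in C_n)\longrightarrow0.
\]
\item[(2)] Consider the Gaussian location model $X_i\sim\mathcal N(\theta_0,I)$ with loss $\|\theta-X_i\|^2/2$ and $\eta_n=1$. Let $\cQ$ be the family of isotropic Gaussians, including point masses. For every $\sigma$-porous $E\subset\R^d$ there are a prior and a bounded divergence such that generalized posteriors exist and, at each $\theta_0\in E$, products of equal-tailed intervals of some level less than one satisfy $\limsup_n\PP(\theta_0\in C_n)>0$. The level may depend on $\theta_0$.
\end{enumerate}
\end{theorem}

For the usual bounded divergences there are no exceptions. Suppose that $\cQ$ can concentrate, and note that $Q\rho_x\to0$ implies $Q\Rightarrow\delta_x$. If $D$ is weakly continuous in $Q$, then $p(x)=D(\delta_x\|\Pi)$ is continuous. This covers the bounded Lipschitz metric and maximum mean discrepancies with bounded continuous kernels. If $D=D_f$ is bounded and $\Pi$ is nonatomic, weak lower semicontinuity gives $p\equiv f(0)+f'(\infty)$. This covers total variation, Jensen--Shannon, and all $\alpha\in(0,1)$ in every dimension.

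\subsection{The case of growing strength}

The next result says how fast the strength has to grow. It also applies to strengths selected from the data.

\begin{theorem}[Kraft inequality for coverage]\label{t:kraft}
Suppose that Assumptions~\ref{a:samp} and~\ref{a:env} hold at every $\theta_0\in U$ and that $b(z)<\infty$ for all $z>0$. Let $C_n$ be central, let $\eta_n$ be possibly data-dependent, and let $\bar\eta=(\bar\eta_n)$ be deterministic and positive. If
\begin{equation}\label{eq:cover}
\liminf_{n\to\infty}\PP_{\theta_0}(\theta_0\in C_n,\ \eta_n\le\bar\eta_n)>0
\end{equation}
on a set of $\theta_0\in U$ that is not Lebesgue-null, then there are $c,C>0$ such that
\[
\K_M(\bar\eta)\le C\big(1+b(c\,2^{-M})\big)\qquad\text{for all }M.
\]
In particular, if the price is bounded, then $\K(\bar\eta)<\infty$.
\end{theorem}

Thus, with a bounded price, any tuning rule with $\eta_n\le C\log n\log\log n$ for large $n$ has $\liminf_n\PP(\theta_0\in C_n)=0$ at almost every $\theta_0$. For fixed strength the same conclusion holds whenever $b(z)=o(\log(1/z))$. The unrestricted KL problem has $b(z)=O(\log(1/z))$ if $\pi$ is bounded below near $\overline U$, as uniform distributions on small balls show. In this sense KL has the smallest order of growth that permits coverage at fixed strength.

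For unrestricted $f$-divergence posteriors the conclusion holds at every parameter, and the envelope is not needed. We also allow $f(0)=\infty$, which includes the reverse KL divergence.

\begin{proposition}[Pointwise bound for $f$-divergences]\label{p:f}
Let $D=D_f$ with $f'(\infty)<\infty$, and let $\cQ$ be $\mathcal P(\R^d)$ or $\{Q:Q\ll\Pi\}$. Suppose that Assumptions~\ref{a:loss}--\ref{a:samp} hold at $\theta_0$ and that $C_n$ is central. If \eqref{eq:cover} holds at this $\theta_0$, then $\K(\bar\eta)<\infty$. If $\eta_n=O_\PP(1)$, then $\PP(\theta_0\in C_n)\to0$.
\end{proposition}

\subsection{The phase transition at a finite Kraft sum}

Convergence of the Kraft sum is the only obstruction.

\begin{theorem}[BvM with a bounded divergence]\label{t:bvm}
Let $\eta_n=o(n)$ be deterministic with $\K(\eta)<\infty$, and let $\cQ=\mathcal P(\R^d)$. There is a bounded $f$-divergence, depending only on $\eta$ and $d$, such that the following hold almost surely under Assumption~\ref{a:loss}.
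\begin{enumerate}
\item[(1)] For all large $n$, problem \eqref{eq:gvi} has a unique solution for every prior.
\item[(2)] Under Assumption~\ref{a:prior}, $\Qs\ll\Pi$ for large $n$. There are $s_n\to0$ with $\liminf_n\sqrt n\,s_n\ge1$ such that the density of $(\theta-\theta_n)/s_n$, $\theta\sim\Qs$, converges in $L^1$ to that of $\mathcal N(0,H_0^{-1})$.
\item[(3)] If $\eta$ is slowly varying, one can take $s_n=n^{-1/2}$ in (2).
\end{enumerate}
\end{theorem}

In part (3), neither the divergence nor the strength is adapted to $\pi(\theta_0)$ or $H_0$. By contrast, the widths found in \cite{CR26} for $\alpha\neq1$ depend on $\pi(\theta_0)$.

\begin{corollary}[Frequentist coverage]\label{c:iff}
Suppose that Assumptions~\ref{a:loss}--\ref{a:env} hold at every $\theta_0\in U$, with $Z\sim\mathcal N(0,H_0^{-1})$. For deterministic $\eta_n=o(n)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\K(\eta)<\infty$.
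\item[(b)] For some $(\cQ,D)$ with bounded price, some central regions have $\liminf_n\PP(\theta_0\in C_n)>0$ on a non-null subset of $U$.
\item[(c)] For some bounded $f$-divergence and $\cQ=\mathcal P(\R^d)$, the credible balls of every level $1-\beta$ have $\liminf_n\PP(\theta_0\in C_n)\ge1-\beta$ at every $\theta_0\in U$.
\end{enumerate}
If $\eta$ is slowly varying, the coverage in (c) can be made to converge to $1-\beta$.
\end{corollary}

\subsection{The price of prior robustness}

A large strength gives a wrong prior more influence. Let $\cQ=\mathcal P(\R^d)$, let $\eta$ be deterministic, and let $0<\eps_n\to0$. We say that $(f,\eta)$ has \emph{robust rate} $\eps_n$ at $\theta_0$ if, for every deterministic sequence of priors $\Pi_n$, generalized posteriors exist with probability tending to one and
\[
\Qs(\|\theta-\theta_0\|>M_n\eps_n)\longrightarrow0\quad\text{in probability whenever }M_n\to\infty.
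\]
Bounded divergences with fixed strength contract at rate $n^{-1/2}$ under any prior \cite{MGD25}. No $f$-divergence can combine this rate with coverage.

\begin{theorem}[Robust rates compatible with coverage]\label{t:rate}
Suppose that Assumptions~\ref{a:loss} and~\ref{a:samp} hold at $\theta_0$.
\begin{enumerate}
\item[(1)] Let $(f,\eta)$ have robust rate $\eps_n$. If, for one prior satisfying Assumption~\ref{a:prior}, some central regions have $\liminf_n\PP(\theta_0\in C_n)>0$, then $\K\big((n\eps_n^2)_n\big)<\infty$.
\item[(2)] If $\K\big((n\eps_n^2)_n\big)<\infty$, then some $(f,\eta)$ with $D_f$ bounded has robust rate $\eps_n$ and satisfies Theorem~\ref{t:bvm}(2) with $s_n=n^{-1/2}$ for every prior satisfying Assumption~\ref{a:prior}.
\end{enumerate}
\end{theorem}

For example, each of $\eps_n^2=(\log n)^a/n$ and $\eps_n^2=\log n\,(\log\log n)^a/n$ is compatible with coverage exactly when $a>1$.

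\section{Example: intercept-only logistic regression}\label{sec:ex}

We return to the example of \cite{CR26}. Let $\psi(\theta)=\log(1+e^\theta)$, let the $X_i$ be independent Bernoulli variables with mean $\psi'(\theta_0)$, and use the negative log-likelihood. Assumptions~\ref{a:loss} and~\ref{a:samp} hold with $Z\sim\mathcal N(0,H_0^{-1})$ \cite[Section 4]{CR26}. Moreover,
\[
\Delta_n(\theta)=\psi(\theta)-\psi(\theta_n)-\psi'(\theta_n)(\theta-\theta_n).
\]
Uniformly for $\theta_n$ in a compact set, this is of order $(\theta-\theta_n)^2$ when $|\theta-\theta_n|\le1$. By convexity and $0<\psi'<1$, it is of order $1+|\theta|$ elsewhere. So Assumption~\ref{a:env} holds with $w(\theta)=1+|\theta|$.

Fix a continuous positive prior density. With fixed strength, the Hellinger, total variation and Jensen--Shannon posteriors have equal-tailed intervals whose coverage tends to zero at every $\theta_0$. This holds both for the unrestricted and for the Gaussian family. With $\eta_n=1+\log n$, no bounded divergence on either family keeps coverage away from zero on a non-null set.

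Now take $\eta_n=(1+\frac12\log n)^2$. The construction behind Theorem~\ref{t:bvm} gives the generator with $f(1)=0$ and
\[
f'(u)=\log u\quad(u\le1),\qquad f'(u)=\frac{\log u}{1+\log u}\quad(u\ge1),
\]
for which $D_f\le2$. For large $n$ the posterior is
\[
\frac{d\Qs}{d\Pi}=G\Big(\tau_n+\frac{n\Delta_n}{\eta_n}\Big),\qquad
G(y)=\begin{cases}e^{1/y-1},&0<y\le1,\\ e^{1-y},&y\ge1,\end{cases}
\]
where $\tau_n>0$ is a normalizing constant. Under this posterior, $\sqrt n(\theta-\theta_n)$ converges in total variation to $\mathcal N(0,H_0^{-1})$, so equal-tailed intervals have asymptotically exact coverage. Under an arbitrary prior, even a point mass at a wrong value, the same procedure contracts at rate $\log n/\sqrt n$.

\section{Conclusions and future work}\label{sec:concl}

The undercoverage found in \cite{CR26} for $\alpha\in(0,1)$ is a consequence of boundedness. Under our assumptions it persists for other divergences and variational families. It can be removed precisely when the Kraft sum of the strengths converges, and for $f$-divergences this costs more than a factor $\sqrt{\log n}$ in the prior-uniform contraction rate.

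The lower bounds concern exact minimizers in fixed dimension, and the divergence and family may not change with $n$ except through the scalar $\eta_n$. When $\eta_n\to\infty$ and $\K(\eta)=\infty$, we prove that coverage vanishes along a subsequence, and we do not claim a full limit. It would be useful to know how far Assumption~\ref{a:env} can be weakened for general convex divergences, and what replaces the Kraft sum when the dimension grows.

\appendix
\section{Proofs for the main results}\label{app}

We begin with three lemmas. Put $L=2\sup\{w(\theta):\operatorname{dist}(\theta,U)\le1\}$. Then
\begin{equation}\label{eq:tri}
\rho_{x'}\le2\rho_x+L\|x-x'\|^2\qquad(x,x'\in U).
\end{equation}
Indeed, if $\|\theta-x\|\ge1$ then $\rho_{x'}(\theta)\le w(\theta)=\rho_x(\theta)$. Otherwise use $\|\theta-x'\|^2\le2\|\theta-x\|^2+2\|x-x'\|^2$. By \eqref{eq:tri} and dominated convergence, $\{x\in U:Q\rho_x<z\}$ is open for each $Q$. Hence $F(\cdot,z)$ is upper semicontinuous on $U$, and in particular measurable.

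\begin{lemma}[Width forces a price increment]\label{l:key}
Suppose that $\theta_n\in U$, that \eqref{eq:env} holds, and that $m:=\Qs\Delta_n>0$. For every $x\in U$ with $\|x-\theta_n\|^2\le m/(4AL)$,
\[
F(x,3Am)\le D(\Qs\|\Pi),\qquad F\Big(x,\frac m{8A}\Big)\ge D(\Qs\|\Pi)+\frac{nm}{2\eta_n}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tri} and \eqref{eq:env}, $\Qs\rho_x\le2Am+m/(4A)<3Am$, which gives the first inequality. If $Q\in\cQ$ and $Q\rho_x<m/(8A)$, then
\[
Q\Delta_n\le A\big(2Q\rho_x+L\|x-\theta_n\|^2\big)\le m/2 .
\]
Optimality of $\Qs$ gives $\eta_nD(Q\|\Pi)\ge\eta_nD(\Qs\|\Pi)+nm/2$. Take the infimum over $Q$.
\end{proof}

\begin{lemma}[Coverage forces width]\label{l:width}
Suppose that Assumptions~\ref{a:samp} and~\ref{a:env} hold and that $C_n$ is central. Suppose also that $\PP(\theta_0\in C_n,\eta_n\le\bar\eta_n)\ge\eps>0$ for all $n$ in a set $I$. Then there are $A,R,c>0$ such that, for every large $n\in I$, some outcome satisfies
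\begin{equation}\label{eq:good}
\text{\eqref{eq:env}},\qquad\eta_n\le\bar\eta_n,\qquad\|\theta_n-\theta_0\|\le R/\sqrt n,\qquad\Qs\Delta_n\ge c/n .
\end{equation}
\end{lemma}

\begin{proof}
Choose $0<a<R$ such that, for large $n$, the conditions \eqref{eq:central}, \eqref{eq:env} and $a\le\sqrt n\|\theta_n-\theta_0\|\le R$ hold together with probability greater than $1-\eps$. This event meets $\{\theta_0\in C_n,\eta_n\le\bar\eta_n\}$. On the intersection, $\Qs(\|\theta-\theta_n\|\ge\gamma a/\sqrt n)\ge\gamma$. Hence $\Qs\Delta_n\ge\gamma^3a^2/(An)$ for large $n$.
\end{proof}

The last lemma restates \cite[Lemma A.1]{CR26}.

\begin{lemma}\label{l:local}
Under Assumption~\ref{a:loss}, almost surely there are $c,C,\eps_1>0$ such that, for large $n$, $\Delta_n(\theta)\ge c\min\{1,\|\theta-\theta_n\|^2\}$ on $\R^d$ and $\Delta_n(\theta)\le C\|\theta-\theta_n\|^2$ on $\B(\theta_n,\eps_1)$. Under Assumption~\ref{a:prior} we may also require $c\le\pi\le C$ on this ball.
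\end{lemma}

\begin{proof}
For small $\eps_1$, the cubic remainder on the ball is at most half the quadratic term, and $\pi$ is within a factor two of $\pi(\theta_0)$ there. Outside the ball, $\Delta_n$ is eventually bounded below by a positive constant.
\end{proof}

\subsection*{Proof of Theorem~\ref{t:fixed}}

\begin{proof}
(1) For integers $k\ge1$ and $i\ge0$, let $V_{k,i}=\{x\in U:i/k\le p(x)<(i+1)/k\}$. Let $N_{k,i}$ consist of those $x\in V_{k,i}$ at which $V_{k,i}$ is porous and $p$ is discontinuous. Each $N_{k,i}$ is porous, so $N=\bigcup N_{k,i}$ is $\sigma$-porous.

Suppose that coverage does not tend to zero at $\theta_0$. Since $\eta_n=O_\PP(1)$, Lemma~\ref{l:width} applies with a constant sequence $\bar\eta$ and an infinite set $I$. For each large $n\in I$, fix an outcome satisfying \eqref{eq:good}. The second inequality of Lemma~\ref{l:key} at $x=\theta_n$ gives $\Qs\Delta_n\le2\bar\eta\sup_Up/n$. By \eqref{eq:tri},
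\[
\Qs\rho_{\theta_0}\le2A\,\Qs\Delta_n+LR^2/n\longrightarrow0.
\]
It follows that $\liminf_{n\in I}D(\Qs\|\Pi)\ge p(\theta_0)$. Put $\delta^2=c/(4AL)$. Lemma~\ref{l:key} now gives, for large $n\in I$,
\[
p(x)\ge p(\theta_0)+\frac c{4\bar\eta}\qquad\text{for all }x\in\B(\theta_n,\delta/\sqrt n).
\]
In particular $\theta_n\ne\theta_0$, and $p$ is discontinuous at $\theta_0$. Choose $k\ge4\bar\eta/c$ and $i$ with $\theta_0\in V_{k,i}$. The displayed balls miss $V_{k,i}$ and have radii at least $(\delta/R)\|\theta_n-\theta_0\|$. Hence $\theta_0\in N_{k,i}$.

\medskip
(2) We may write $E=\bigcup_{i\ge1}E_i$ with each $E_i$ porous and nonempty. Put $d_i(\mu)=\operatorname{dist}(\mu,E_i)$ and parametrize $\cQ$ by $Q_{\mu,s}=\mathcal N(\mu,s^2I/d)$, $s\ge0$. Fix any $\Pi\notin\cQ$ and define
\[
D(Q_{\mu,s}\|\Pi)=D(\mu,s):=1+\sum_{k\ge1}2^{-k}\mathbf 1\{s<d_k(\mu)\}.
\]
On all other pairs let $D(Q\|Q')=\mathbf 1\{Q\ne Q'\}$. With $x=\theta_n$ the sample mean, the objective is $\frac n2(\|\mu-x\|^2+s^2)+D(\mu,s)$. It is coercive and lower semicontinuous, so minimizers exist.

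Every minimizer satisfies
\begin{equation}\label{eq:cone}
\|\mu-x\|\le s .
\end{equation}
Otherwise, move $\mu$ a small distance $a$ towards $x$ and replace $s$ by $s+a$. Since each $d_k$ is $1$-Lipschitz, $D$ does not increase. Meanwhile $\|\mu-x\|^2+s^2$ changes by $2a(s-\|\mu-x\|)+2a^2<0$.

Let $\theta_0\in E_i$. Choose $\delta\in(0,1]$ and balls $\B(x_j,\delta\sigma_j)$ missing $E_i$, where $\sigma_j=\|x_j-\theta_0\|\to0$. At sample size $n=\lfloor2^{-i-2}\sigma_j^{-2}\rfloor$, consider the event $\|x-x_j\|\le\delta\sigma_j/2$. Its probability is bounded away from zero for large $j$, because $\sqrt n\,\sigma_j$ has a positive finite limit and $\sqrt n(x-\theta_0)$ is standard normal. On this event,
\[
d_i(x)\ge\delta\sigma_j/2,\qquad\|x-\theta_0\|\le2\sigma_j .
\]
Comparing any minimizer $(\mu,s)$ with $(\theta_0,0)$ gives
\begin{equation}\label{eq:hodges}
\tfrac n2(\|\mu-x\|^2+s^2)+D(\mu,s)-D(\theta_0,0)\le2n\sigma_j^2\le2^{-i-1}.
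\end{equation}
Since $1\le D\le2$ on $\cQ$, we get $\|\mu-\theta_0\|+s=O(\sigma_j)$. So for large $j$, every $k\le i+2$ with $d_k(\theta_0)>0$ also has $s<d_k(\mu)$. If $s<d_i(\mu)$ held as well, then $d_i(\theta_0)=0$ would give
\[
D(\mu,s)-D(\theta_0,0)\ge2^{-i}-\sum_{k>i+2}2^{-k}>2^{-i-1},
\]
contradicting \eqref{eq:hodges}. Thus $s\ge d_i(\mu)$. By \eqref{eq:cone}, $2s\ge d_i(x)\ge\delta\sigma_j/2$, and therefore
\[
\|\mu-\theta_0\|\le s+2\sigma_j\le(1+8/\delta)s .
\]
Each coordinate of $\theta_0$ lies within $(1+8/\delta)\sqrt d$ posterior standard deviations of the posterior mean. Equal-tailed intervals of the corresponding level therefore cover $\theta_0$ on this event.
\end{proof}

\subsection*{Proof of Theorem~\ref{t:kraft}}

\begin{proof}
Apply Lemma~\ref{l:width} at each $\theta_0$ satisfying \eqref{eq:cover}. By countable subadditivity there are common constants $A,R,c,n_0$ and a set $G\subset U$ with the following properties. It has positive outer Lebesgue measure $|G|^*$ and positive distance from $U^c$. For every $\theta_0\in G$ and $n\ge n_0$, some outcome satisfies \eqref{eq:good}.

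Put $\delta^2=c/(4AL)$ and choose an integer $J\ge0$ with $2^J\ge16A/c$. For $x\in U$, $j\in\mathbb Z$ and $k\ge0$, define the nonnegative measurable functions
\[
a_j(x)=F(x,2^{-j-1})-F(x,2^{-j}),\qquad S_k(x)=\sum_{j\le k+J}2^{j-k}a_j(x).
\]
Exchanging the sums and telescoping gives
\begin{equation}\label{eq:budget}
\sum_{k=0}^MS_k(x)\le2^{J+1}\sum_{j\le M+J}a_j(x)\le2^{J+1}b(2^{-M-J-1}).
\end{equation}

Fix a large $k$, and choose $n\in[2^k,2^{k+1})$ with $1/\bar\eta_n=u_k:=u_k(\bar\eta)$. For $\theta_0\in G$, take an outcome satisfying \eqref{eq:good} and put $m=\Qs\Delta_n\ge c/n$. The ball $\B(\theta_n,\delta/\sqrt n)$ lies in $U$. For $x$ in this ball, Lemma~\ref{l:key} gives
\[
u_k\le\frac1{\eta_n}\le\frac2{nm}\Big[F\Big(x,\frac m{8A}\Big)-F(x,3Am)\Big]\le\frac2{nm}\sum_ja_j(x),
\]
where the sum runs over those $j$ with $2^{-j}>m/(8A)$ and $2^{-j-1}<3Am$. The first condition gives $2^j<8An/c\le2^{k+J}$. The second gives $1/m<6A\,2^j$. Since $n\ge2^k$, the ball is contained in
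\[
T_k=\{x\in U:12A\,S_k(x)\ge u_k\}.
\]

We have obtained one ball of radius $\delta/\sqrt n$ for each $\theta_0\in G$. Take a maximal disjoint subfamily. Every point of $G$ is within $(R+2\delta)/\sqrt n$ of one of its centres, so
\[
|T_k|\ge\kappa:=\Big(\frac\delta{R+2\delta}\Big)^d|G|^*>0.
\]
Hence $u_k\le(12A/\kappa)\int_US_k(x)\,dx$ for all large $k$. Sum over $k$, apply \eqref{eq:budget}, and absorb the finitely many initial terms in the constant.
\end{proof}

\subsection*{Proof of Proposition~\ref{p:f}}

\begin{proof}
Let $\varphi$ be the right derivative of $f$, and write $\Qs=r\Pi+Q^\perp$.

\emph{An exchange inequality.} Let $z,v>0$ and suppose that $P_z:=\Pi(\Delta_n\le z/2)>0$. If $S\subseteq\{\Delta_n\ge z\}$ and $\Qs(S)>v\Pi(S)$, then
\begin{equation}\label{eq:exch}
\frac{nz}{2\eta_n}\le\varphi(3/P_z)-\varphi(v).
\end{equation}
To prove this, note that $S'=\{\Delta_n\le z/2,\ r\le2/P_z\}$ has $\Pi(S')\ge P_z/2$ by Markov's inequality. Let $\nu$ be the restriction of $(r-v)_+\Pi+Q^\perp$ to $S$. Its mass $|\nu|$ is positive. For small $\eps>0$, consider
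\[
Q_\eps=\Qs-\eps\nu+\eps|\nu|\,\Pi(\,\cdot\mid S')\in\cQ.
\]
The density stays at least $v$ where it is lowered, and at most $3/P_z$ where it is raised. Also $f'(\infty)\ge\varphi(v)$. By convexity, the divergence increases by at most $\eps|\nu|[\varphi(3/P_z)-\varphi(v)]$. The expectation of $\Delta_n$ decreases by at least $\eps|\nu|z/2$. Optimality of $\Qs$ gives \eqref{eq:exch}.

\emph{Choice of outcomes.} Suppose that $\PP(\theta_0\in C_n,\eta_n\le\bar\eta_n)$ is bounded away from zero for $n\in I$. The constants and the starting index in Lemma~\ref{l:local} can be taken deterministic on an event of probability arbitrarily close to one. Arguing as in Lemma~\ref{l:width}, we find $c,\Lambda>0$ such that, for every large $n\in I$, some outcome satisfies $\eta_n\le\bar\eta_n$ and
\[
\Qs(\Delta_n\ge c/n)\ge\gamma,\qquad
\Lambda^{-1}z^{d/2}\le\Pi(\Delta_n\le z)\le\Lambda z^{d/2}\quad(0<z\le1/\Lambda).
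\]
Fix $z_*>0$ with $2z_*\le1/\Lambda$ and $\Lambda(2z_*)^{d/2}\le\gamma/4$. Let $2^k\le n<2^{k+1}$.

\emph{A bound on $1/\eta_n$.} If $\Qs(\Delta_n>z_*)>\gamma/4$, apply \eqref{eq:exch} with $z=z_*$ and $v=\gamma/4$. Since $\varphi\le f'(\infty)<\infty$, this gives $1/\eta_n\le C2^{-k}$.

Otherwise, put $z_j=2^jc/n$ and consider the shells $S_j=\{z_j\le\Delta_n<2z_j\}$ with $j\ge0$ and $z_j\le z_*$. Their total posterior mass is at least $3\gamma/4$, and their total prior mass is at most $\gamma/4$. So some $j$ satisfies $\Qs(S_j)>\Pi(S_j)+\gamma2^{-j-3}$. We may then apply \eqref{eq:exch} with $S=S_j$, $z=z_j$ and
\[
v=\max\Big\{1,\ \frac{\gamma2^{-j-3}}{\Lambda(2z_j)^{d/2}}\Big\}.
\]
There is an integer $J\ge0$, independent of $n$ and $j$, with
\[
3/P_{z_j}\le2^{d(k+J)/2},\qquad v\ge\max\{1,2^{d(k-3j-J)/2}\}.
\]
Put $\Phi(y)=\varphi(\max\{1,2^{dy/2}\})$. In both cases we obtain
\[
\frac1{\bar\eta_n}\le W_k:=C2^{-k}+\frac2c\sum_{j\ge0}2^{-j}\big[\Phi(k+J)-\Phi(k-3j-J)\big].
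\]

\emph{Summation.} The function $\Phi$ is nondecreasing with values in $[\varphi(1),f'(\infty)]$. The sum of the bracket over $k$ is therefore at most $(3j+2J)(f'(\infty)-\varphi(1))$, and $\sum_kW_k<\infty$. Under \eqref{eq:cover}, $I$ can be taken to contain all large $n$, so $\K(\bar\eta)<\infty$. If $\eta_n=O_\PP(1)$ and coverage did not vanish, we could take $\bar\eta$ constant and $I$ infinite, contradicting $W_k\to0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{t:bvm}}

\begin{lemma}\label{l:minor}
If $\K(\eta)<\infty$, there is a slowly varying $\zeta$ with $\zeta(n)\le\eta_n$ for all $n$ and $\int_1^\infty d\lambda/(\lambda\zeta(\lambda))<\infty$.
\end{lemma}

\begin{proof}
Write $u_k=u_k(\eta)$. Choose $1\le\omega_0<\omega_1<\cdots$, tending to infinity, with $\sum_ku_k\omega_k<\infty$. The function
\[
g(y)=\sum_{k\ge0}u_k\exp(1-|y-k|/\omega_k)
\]
is continuous and integrable, and $g\ge u_k$ on $[k,k+1]$. Fix $l$. As $y\to\infty$, the terms with $k<l$ are negligible compared with the $l$th term. The logarithm of the sum of the terms with $k\ge l$ is $(1/\omega_l)$-Lipschitz. Since $l$ is arbitrary, $g(y+a)/g(y)\to1$ locally uniformly in $a$. Take $\zeta(\lambda)=1/g(\log_2\lambda)$.
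\end{proof}

\begin{proof}[Proof of the theorem]
\emph{The divergence.} If $\eta$ is slowly varying, take a slowly varying $\zeta$ with $\eta_n\sim\zeta(n)$. Otherwise use Lemma~\ref{l:minor}. In both cases $\limsup_n\zeta(n)/\eta_n\le1$, and
\[
h(v)=1/\zeta\big(e^{2\max\{v,0\}/d}\big)
\]
is integrable on $[0,\infty)$. As $v\to\infty$ we have $h(v+y)/h(v)\to1$ locally uniformly in $y$, and hence $h(v)\sim\int_v^{v+1}h\to0$. Iterating the ratio limit over unit steps, and using that $h$ is continuous and constant on $(-\infty,0]$, gives Potter's bound: for every $\eps>0$,
\begin{equation}\label{eq:potter}
h(v')\le C_\eps h(v)e^{\eps|v-v'|}\qquad(v,v'\in\R).
\end{equation}
Define $f$ by $f(1)=0$ and $f'(e^v)=\int_0^vh$. It is strictly convex and equals $h(0)(u\log u-u+1)$ for $u\le1$. Thus
\[
D_f\le B:=h(0)+\int_0^\infty h<\infty.
\]
Let $\Psi(v)=\int_v^\infty h=f'(\infty)-f'(e^v)$. This is a decreasing bijection from $\R$ onto $(0,\infty)$.

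\emph{The minimizer.} Put $t=t_n=n/\eta_n\to\infty$. By Lemma~\ref{l:local}, $\Delta_n>0$ off $\theta_n$ for large $n$. For $\tau\ge0$ let
\[
r_\tau=\exp\Psi^{-1}(\tau+t\Delta_n),
\]
with $r_0(\theta_n)=\infty$. For any prior, $\tau\mapsto\Pi r_\tau$ is continuous and strictly decreasing on $(0,\infty)$, and tends to zero at infinity. If it equals one at some $\tau>0$, put $Q^\star=r_\tau\Pi$. Otherwise $\Pi r_0\le1$ by monotone convergence, so $\Pi\{\theta_n\}=0$. In that case put $\tau=0$ and $Q^\star=r_0\Pi+(1-\Pi r_0)\delta_{\theta_n}$.

Let $\mathcal J(Q)=tQ\Delta_n+D_f(Q\|\Pi)$. We have $\mathcal J(Q^\star)<\infty$, because
\[
t\Delta_nr_\tau\le r_\tau\Psi(\log r_\tau)\le f'(\infty)r_\tau+h(0).
\]
Moreover $t\Delta_n+f'(r_\tau)=f'(\infty)-\tau$, and $Q^\star$ has no singular part if $\tau>0$. For any $Q=r\Pi+Q^\perp$, the tangent line inequality for $f$ therefore gives
\[
\mathcal J(Q)-\mathcal J(Q^\star)\ge\tau\,Q^\perp(\R^d)+t\,Q^\perp\Delta_n\ge0 .
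\]
If the left side is zero, strict convexity gives $r=r_\tau$ $\Pi$-almost everywhere, and $Q^\perp$ is carried by $\theta_n$. Hence $Q=Q^\star$, which proves (1).

Now impose Assumption~\ref{a:prior} and fix a large $n$. On the set $\{t\Delta_n\le\int_{v-1}^vh\}$ we have $r_{\Psi(v)}\ge e^{v-1}$. By Lemma~\ref{l:local} and \eqref{eq:potter} with $\eps=1/d$, the prior mass of this set is at least $c_nh(v)^{d/2}\ge c_n'e^{-v/2}$ for large $v$, where $c_n,c_n'>0$. So $\Pi r_\tau\to\infty$ as $\tau\downarrow0$. The normalizer $\tau_n$ is therefore positive, and $\Qs\ll\Pi$.

\emph{The Gaussian limit.} Put $v_n=\Psi^{-1}(\tau_n)$, so that $r_{\tau_n}\le e^{v_n}$. Since $t_n\to\infty$, Lemma~\ref{l:local} shows that $r_{\tau_n}\to0$ uniformly outside $\B(\theta_0,\eps)$ for every $\eps>0$. Hence $1\le e^{v_n}\Pi(\B(\theta_0,\eps))+o(1)$ for every $\eps>0$, which forces $v_n\to\infty$.

Set $s_n^2=h(v_n)/t_n\to0$. For $z\ge0$, define $Y_n(z)\ge0$ by
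\[
\int_0^{Y_n(z)}\frac{h(v_n-y)}{h(v_n)}\,dy=z .
\]
Then $r_{\tau_n}=\exp\{v_n-Y_n(\Delta_n/s_n^2)\}$. The integrand tends to one locally uniformly, so $Y_n(z_n)\to z$ whenever $z_n\to z$. By \eqref{eq:potter}, $z\le dC_{1/d}(e^{Y_n(z)/d}-1)$. That is, for a constant $c_1>0$,
\begin{equation}\label{eq:dom}
e^{-Y_n(z)}\le(1+c_1z)^{-d}.
\end{equation}

The density of $(\theta-\theta_n)/s_n$ is $e^{v_n}s_n^dg_n$, where
\[
g_n(x)=\pi(\theta_n+s_nx)\exp\Big\{-Y_n\Big(\frac{\Delta_n(\theta_n+s_nx)}{s_n^2}\Big)\Big\}
\longrightarrow\pi(\theta_0)e^{-x^\top H_0x/2}
\]
for every $x$. On $\{\|s_nx\|<\eps_1\}$, Lemma~\ref{l:local} and \eqref{eq:dom} bound $g_n$ by the integrable function $C(1+cc_1\|x\|^2)^{-d}$. On the complement, $\Delta_n$ is bounded below by a positive constant. The integral of $g_n$ there is thus at most $s_n^{-d}(1+c'/s_n^2)^{-d}=O(s_n^d)$. By dominated convergence,
\begin{equation}\label{eq:norm}
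e^{-v_n}s_n^{-d}=\int g_n\longrightarrow\pi(\theta_0)\int e^{-x^\top H_0x/2}\,dx\in(0,\infty).
\end{equation}
Scheff\'e's lemma now gives the $L^1$ convergence.

\emph{The scale.} Put $\lambda_n=s_n^{-2}$. By \eqref{eq:norm}, $e^{2v_n/d}/\lambda_n$ has a positive finite limit. Slow variation gives $h(v_n)\sim1/\zeta(\lambda_n)$, whatever the value of that limit. Since $\lambda_n=n/(\eta_nh(v_n))$,
\begin{equation}\label{eq:scale}
\frac{\lambda_n}n=(1+o(1))\,\frac{\zeta(\lambda_n)}{\zeta(n)}\,\frac{\zeta(n)}{\eta_n}.
\end{equation}
By \eqref{eq:potter}, both $\zeta(\lambda_n)/\zeta(n)$ and its reciprocal are at most $C\max\{\lambda_n/n,n/\lambda_n\}^{1/2}$. So \eqref{eq:scale} shows that $\lambda_n/n$ is bounded above. Along any subsequence where it has a positive limit, $\zeta(\lambda_n)/\zeta(n)\to1$, and the limit is at most one. This proves (2).

If $\eta_n\sim\zeta(n)$, the same bounds keep $\lambda_n/n$ away from zero, and every limit point equals one. Hence $\sqrt n\,s_n\to1$, and (3) follows from the continuity of dilations in $L^1$.
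\end{proof}

\subsection*{Proof of Corollary~\ref{c:iff}}

\begin{proof}
Credible balls are central, so (c) implies (b). Theorem~\ref{t:kraft} shows that (b) implies (a). Assume (a), and use the divergence of Theorem~\ref{t:bvm}. Almost surely, the credible ball has radius $s_n(z_\beta+o(1))$, where $z_\beta$ is the $(1-\beta)$-quantile of $\|Z\|$. Since $\liminf_n\sqrt n\,s_n\ge1$ and $\sqrt n\|\theta_n-\theta_0\|\Rightarrow\|Z\|$, we obtain (c). If $s_n=n^{-1/2}$, the coverage converges to $1-\beta$ by Slutsky's lemma.
\end{proof}

\subsection*{Proof of Theorem~\ref{t:rate}}

\begin{proof}
(1) If $f'(\infty)=\infty$, every generalized posterior is absolutely continuous with respect to its prior. A fixed prior supported away from $\theta_0$ then contradicts the robust rate. So $f'(\infty)<\infty$, and Proposition~\ref{p:f} gives $\K(\eta)<\infty$. In particular $\eta_n\to\infty$. It remains to show that $\eta_n=O(n\eps_n^2)$.

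Otherwise, pass to a subsequence along which $\eta_n/(n\eps_n^2)\to\infty$, and put
\[
\sigma_n=\Big(\eps_n\min\big\{1,\sqrt{\eta_n/n}\big\}\Big)^{1/2}.
\]
Then $\sigma_n\to0$, $\sigma_n/\eps_n\to\infty$ and $n\sigma_n^2=o(\eta_n)$. Let $\Pi_n$ be uniform on $S_n=\{\sigma_n\le\|\theta-\theta_0\|\le2\sigma_n\}$. Comparing $\Qs$ with $\Pi_n$ in \eqref{eq:gvi}, and using Lemma~\ref{l:local} and Assumption~\ref{a:samp}, gives
\[
D_f(\Qs\|\Pi_n)\le\frac{n\,\Pi_n\Delta_n}{\eta_n}=O_\PP\Big(\frac{n\sigma_n^2+1}{\eta_n}\Big)=o_\PP(1).
\]
By data processing, the left side is at least $f(q)+(1-q)f'(\infty)$, where $q=\Qs(S_n)$. This is the divergence of $\mathrm{Bernoulli}(q)$ from $\mathrm{Bernoulli}(1)$. It is nonnegative and convex on $[0,1]$, and vanishes only at $q=1$. Hence $\Qs(S_n)\to1$ in probability. This contradicts the robust rate with $M_n=\sigma_n/(2\eps_n)$ along the subsequence.

\medskip
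(2) Apply Lemma~\ref{l:minor} to the sequence $(n\eps_n^2)$, and put $\eta_n=\zeta(n)\le n\eps_n^2$. This sequence is slowly varying, is $o(n)$, and has $\K(\eta)<\infty$. Theorem~\ref{t:bvm} supplies a divergence $D_f\le B$ with the required BvM property, for which posteriors exist under every prior once $n$ is large.

For any prior, comparison with $\delta_{\theta_n}$, as in \cite{MGD25}, gives $\Qs\Delta_n\le B\eta_n/n\le B\eps_n^2$. By Lemma~\ref{l:local} and Markov's inequality, almost surely and for large $n$,
\[
\Qs\big(\|\theta-\theta_n\|>M_n\eps_n/2\big)\le\frac{B\eps_n^2}{c\min\{1,M_n^2\eps_n^2/4\}}\longrightarrow0,
\]
uniformly over priors. Finally, $n\eps_n^2\to\infty$, so $\|\theta_n-\theta_0\|=o_\PP(\eps_n)$. This gives the robust rate.
\end{proof}

\end{document}
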